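# The Sample Cost of Bipartite Ranking with Pairs and Lists

Claude

*Autonomous unpublished manuscript*

**Abstract**

When a ranking loss and class-probability estimation share a Bayes-optimal scorer, how many more examples does the ranking loss need to find it? We answer this for well-specified linear scorers, using worst-case asymptotic efficiency relative to logistic regression over problems with a given base rate and Bayes error above $\beta$. Among pairwise losses, logistic loss is minimax optimal. For balanced classes its efficiency is exactly $8\beta/(1+2\beta)^2$, while exponential loss and the $p$-norm push have efficiency zero. For convex losses on lists, and more generally proper ones, any fixed efficiency requires lists of length $\Theta(1/\beta)$. For weighted pairwise gradients of LambdaRank form, which need not come from a loss, the required length is $\Theta(\log(1/\beta))$.

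**Keywords:** Bipartite ranking, listwise losses, class-probability estimation, asymptotic efficiency

## 1. The efficiency problem for bipartite ranking

A bipartite ranker learns from instances with binary labels. It is judged by whether it scores positives above negatives, usually through the area under the ROC curve (AUC). Two kinds of objective compete for this task. A *pointwise* loss, such as that of logistic regression, charges each example separately. A *ranking* loss charges a pair or list of examples, and depends only on differences between their scores (Freund et al., 2003; Burges et al., 2005).

Menon and Williamson (2014) showed that pointwise and pairwise proper losses with a sigmoid link, and the exponential $p$-norm push of Rudin (2009), are all minimised by the log-odds, up to scale and translation. They left open which approach is preferable when the scorer must be learned from a sample within a restricted class (their §6.1).

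In a well-specified linear class, logistic regression is asymptotically efficient. The issue is therefore how much a ranking loss gives away, and whether a better loss or a longer list would recover it. In this paper, we answer this by optimising over entire families of methods (Table 1). The main result is an obstruction that applies to every smooth proper ranking loss, at every list length.

| Family | Best worst-case efficiency | List length for fixed efficiency |
|---|---|---|
| Pairwise losses | $8\beta/(1+2\beta)^2$ | not applicable |
| Proper losses on $K$-lists, $K\beta\le\frac12$ | $\Omega(K\beta)$ and $O(K\beta\log\frac1{K\beta})$ | $\Theta(1/\beta)$ |
| Weighted pair rules on $K$-lists, $K\le\log\frac1\beta$ | $\beta^{\Theta(1/K)}$, up to a constant factor | $\Theta(\log\frac1\beta)$ |

Table 1: Summary for balanced classes and Bayes error above $\beta$.

After fixing definitions (§2), we derive tools for bounding efficiency (§3). We apply them to pairs (§4) and lists (§5), and then compare the approaches (§6). Proofs not given in the body are in Appendix A.

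## 2. Preliminary definitions

### 2.1. Notation

Labels lie in $\{0,1\}$, $|y|$ is the number of ones in a label vector $y$, and $\sigma(v)=1/(1+e^{-v})$. For logits $v,v'$ with $\eta=\sigma(v)$ and $\eta'=\sigma(v')$, define

$$\omega(v,v')=\eta(1-\eta')+\eta'(1-\eta)=\frac{\cosh((v-v')/2)}{2\cosh(v/2)\cosh(v'/2)},\tag{1}$$

$$c(v,v')=\eta'\sigma(v-v')+(1-\eta')\sigma(v'-v)=\frac{\eta'(1-\eta')}{\omega(v,v')}.\tag{2}$$

The two summands in (2) equal $\eta c$ and $(1-\eta)c$ respectively, and $c\ge\min(\eta',1-\eta')$.

We write $\Gamma(\kappa)=4\kappa/(1+\kappa)^2$. On $[1,\infty)$ this function decreases, and $1/\kappa\le\Gamma(\kappa)\le4/\kappa$. Primes on random variables denote independent copies. For $v\in\mathbb R^K$, $\mathbb E_v$ is expectation over independent labels $Y_a\sim\mathrm{Ber}(\sigma(v_a))$.

### 2.2. Distributions

For a distribution $D$ of $(X,Y)$, let $\eta(x)=\Pr[Y=1\mid X=x]$, and put

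$$V=\sigma^{-1}(\eta(X)),\qquad I=\eta(X)(1-\eta(X)).$$

We use $M$ for the law of $\eta(X)$. Its mean is the base rate $\pi$, and the Bayes error is $\mathrm{err}(M)=\int\min(\eta,1-\eta)\,dM$. Put $\pi_-=\min(\pi,1-\pi)$ and $\pi_+=1-\pi_-$.

A *linear problem* has a bounded instance $X\in\mathbb R^d$ with nonsingular covariance, and $\eta(x)=\sigma(\langle\theta,x\rangle+b)$. Throughout, $0<\beta<\pi_-$, and $\mathcal P(\pi,\beta)$ is the set of linear problems, in any dimension, with base rate $\pi$ and Bayes error greater than $\beta$.

### 2.3. Losses and rules

A function of $s\in\mathbb R^K$ is *shift invariant* if adding the same constant to every coordinate leaves it unchanged.

**Definition 1** *A ranking loss of length $K\ge2$ is a function $L:\mathbb R^K\times\{0,1\}^K\to\mathbb R_+$ that is $C^2$ and shift invariant in its first argument. The risk of a scorer is its expected loss on $K$ independent examples.*

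- *$L$ is logit-consistent if $\sigma^{-1}\circ\eta$ minimises the risk for every finitely supported $D$ with $0<\eta<1$.*
- *$L$ is proper if $s=v$ minimises $\mathbb E_vL(s;Y)$ for every $v\in\mathbb R^K$.*

Proper losses are logit-consistent. After rescaling scores, they include every smooth pairwise loss in the family of Menon and Williamson (2014, Proposition 8). They also include the softmax loss for one positive against $K-1$ negatives, taken to be zero on other label patterns.

Some algorithms specify a gradient without specifying a loss. We model these as follows.

**Definition 2** *A rule is a shift invariant $C^1$ map $\lambda:\mathbb R^K\times\{0,1\}^K\to\mathbb R^K$ with $\mathbb E_v\lambda(v;Y)=0$ for all $v$. A weighted pair rule has $\lambda_a=0$ for $a>2$, and*

$$\lambda_1=-\lambda_2=W(s;y_3,\dots,y_K)\,\big[y_1(1-y_2)\sigma(s_2-s_1)-(1-y_1)y_2\sigma(s_1-s_2)\big],$$

*where $W\ge0$ is $C^1$, shift invariant and symmetric in $s_1,s_2$.*

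The choice $W\equiv1$ gives the negative gradient of the pairwise logistic loss. General weights are smooth versions of the device used in LambdaRank (Burges et al., 2006).

Given $n$ examples, a rule estimates $\theta$ by solving

$$\sum_{i_1,\dots,i_K\text{ distinct}}\ \sum_{a=1}^K\lambda_a\big(\langle\hat\theta,X_{i_1}\rangle,\dots,\langle\hat\theta,X_{i_K}\rangle;Y_{i_1},\dots,Y_{i_K}\big)X_{i_a}=0.\tag{3}$$

Thus each method may use every list that can be formed from the sample. Averaging over permutations of a list does not change (3), so we always take losses and rules to be symmetrised in this way.

**Lemma 3** *If $L$ is logit-consistent, then $-\nabla L$ is a rule. In particular, every convex logit-consistent loss is proper.*

We identify a loss with its rule. Equation 3 is then the first-order condition for empirical risk minimisation.

## 3. The efficiency of a ranking method

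### 3.1. Asymptotic covariance

Let $\Delta$ denote the value at $y_1=1$ minus the value at $y_1=0$. For a function $f$ on instances, put

$$(Tf)(x)=\mathbb E\Big[\sum_a\Delta\lambda_a(V_1,\dots,V_K;Y)f(X_a)\,\Big|\,X_1=x\Big],\qquad \mathcal V(f)=\min_{a\in\mathbb R}\mathbb E\big[I\,(f(X)-a)^2\big].$$

We write $TX$ for the result of applying $T$ to each coordinate function.

**Lemma 4** *Given a linear problem and a rule, let $G=\mathbb E[I\,(TX)X^\top]$ and $S=\mathbb E[I\,(TX)(TX)^\top]$. If $G$ is invertible, then (3) has a consistent sequence of roots. Any such sequence satisfies $\sqrt n(\hat\theta-\theta)\Rightarrow\mathcal N(0,\Sigma)$, where $\Sigma=G^{-1}SG^{-\top}$.*

Logistic regression with an intercept has asymptotic covariance $J^{-1}$, where $z^\top Jz=\mathcal V(\langle z,\cdot\rangle)$. We define

$$\mathrm{eff}(\lambda,D)=\min_{z\ne0}\frac{z^\top J^{-1}z}{z^\top\Sigma z},\qquad \mathcal E(\lambda)=\inf_{D\in\mathcal P(\pi,\beta)}\mathrm{eff}(\lambda,D),$$

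with $\mathrm{eff}=0$ when $G$ is singular. Both quantities lie in $[0,1]$. The reciprocal of the efficiency is the factor by which the sample must grow to match logistic regression. Methods may be tuned to $\pi$ and $\beta$.

### 3.2. Conditions for efficiency

The effective weight that a rule gives to an example with logit $u$ is

$$r_M(u)=\mathbb E\,\Delta\lambda_1(u,V_2,\dots,V_K;Y),$$

where the other examples have class-probabilities drawn from $M$. An efficient rule must make this weight nearly constant.

**Lemma 5** *Suppose that $\mathcal E(\lambda)=\Gamma(\kappa)$ with $\kappa\ge1$, and that $r_M\ge0$ for every finitely supported $M$ on $(0,1)$. If such an $M$ has mean $\pi$ and $\mathrm{err}(M)>\beta$, then*

$$\sup r_M\le\kappa\inf r_M.$$

*If it also has at least two atoms, then $\inf r_M>0$.*

All our upper bounds on $\mathcal E$ use the two-dimensional problems constructed for this lemma. Its proof shows that they can be chosen so that the same loss of efficiency appears in the AUC regret.

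For a weighted pair rule, let $\bar W(v,v')$ be the mean of $W$ at the true logits, given $V_1=v$ and $V_2=v'$.

**Lemma 6** *For a weighted pair rule, $r_M(u)=\frac2K\mathbb E[\bar W(u,V')c(u,V')]$. Put*

$$\mathcal D(f)=\frac12\,\mathbb E\Big[II'\,\frac{\bar W(V,V')}{\omega(V,V')}\,(f(X)-f(X'))^2\Big].$$

*If $a\mathcal V\le\mathcal D\le\kappa a\mathcal V$ for some $a>0$, then $\mathrm{eff}(\lambda,D)\ge\Gamma(\kappa)$.*

When the rule comes from a loss, $r_M$ is also determined by the curvature of the Bayes risk. For a logit-consistent $L$ and finitely supported $M$, define

$$g(\sigma(v_1),\dots,\sigma(v_K))=\mathbb E_vL(v;Y),\qquad \Phi(M)=\int g\,dM^K,\qquad g_M(\eta)=\int g(\eta,\cdot)\,dM^{K-1}.$$

Thus $\Phi(M)$ is the Bayes risk.

**Lemma 7** *The function $g$ extends continuously to $[0,1]^K$, and $g_M$ is concave for every finitely supported $M$ on $[0,1]$. If $M$ is supported in $(0,1)$, then*

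$$g_M''(\eta)=-\frac{r_M(\sigma^{-1}(\eta))}{\eta(1-\eta)}.$$

*In particular, $r_M\ge0$.*

## 4. Efficiency of pairwise losses

### 4.1. The minimax loss

For pairs, the optimisation over losses has an exact solution.

**Proposition 8** *The largest value of $\mathcal E(L)$ over logit-consistent losses of length two is*

$$\frac{4\beta\pi_+}{(\beta+\pi_+)^2}.$$

*The pairwise logistic loss attains it, simultaneously for all $\pi$ and $\beta$.*

With balanced classes, the worst-case sample factor is $9/8$ at $\beta=0.25$, and about $13$ at $\beta=0.01$.

The proof shows that every logit-consistent pairwise loss gives a weighted pair rule with an even weight $W(s_1-s_2)$. This weight decides whether there is any guarantee at all.

**Corollary 9** *Such a loss has $\mathcal E(L)>0$ if and only if $0<\inf W\le\sup W<\infty$. The pairwise exponential loss has worst-case efficiency zero. So does the exponential $p$-norm push, for every $p>0$.*

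### 4.2. Relation to existing work

Kotłowski et al. (2011), Agarwal (2014), Gao and Zhou (2015) and Mao et al. (2025) relate pointwise and ranking regrets. Ertekin and Rudin (2011) identify the exponential push with a pointwise method, a fact we use for Corollary 9. These results do not determine the relative sample sizes that the methods need.

In statistics, pairwise logistic loss is known as a conditional pseudo-likelihood (Liang, 1987; Liang and Qin, 2000). Our worst-case criterion follows Hodges and Lehmann (1956). The function $\Gamma$ is the Kantorovich ratio, and the calculations that produce it in Lemmas 5 and 6 are classical (Watson, 1955; Marshall and Olkin, 1990). What Proposition 8 adds is the exact condition number $\pi_+/\beta$ and its optimality over all losses.

## 5. Efficiency of listwise methods

### 5.1. Losses on lists

A list of $K$ examples offers far more freedom in designing a loss than a pair does. Our main result limits what this freedom can achieve.

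**Proposition 10 (Limit on ranking losses.)** *There is a constant $C_\pi$, depending only on $\pi$, such that the following hold for ranking losses $L$ of any length $K$.*

*(a) If $L$ is proper and $K\beta\le1/2$, then $\mathcal E(L)\le C_\pi K\beta\log\frac1{K\beta}$.*

*(b) If $L$ is logit-consistent, then $\mathcal E(L)\le C_\pi K^4\beta\log\frac1\beta$.*

The proof sets two properties of the Bayes risk against each other. Consider the law

$$M_{p,q}=(p+q)\,\delta_{p/(p+q)}+(\pi-p)\,\delta_1+(1-\pi-q)\,\delta_0,$$

where the first term is absent if $p=q=0$. It has one noisy cluster, containing positive mass $p$ and negative mass $q$. Write $\varphi(p,q)=\Phi(M_{p,q})$. The first property is that shift invariance makes $\varphi$ a polynomial.

**Lemma 11** *For a logit-consistent loss, there are $\alpha_{ijkl}\ge0$ with*

$$\varphi(p,q)=\sum_{i+j+k+l=K}\alpha_{ijkl}\,p^iq^j(\pi-p)^k(1-\pi-q)^l.$$

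*If $L$ is proper and $\inf_sL(s;y)=0$ for every $y$, then only terms with $i,j\ge1$ occur.*

The second is that efficiency makes $\Phi$ order distributions roughly as conditional entropy does. Let $H$ be binary entropy in nats, and let $h(M)=\int H\,dM$.

**Lemma 12** *Let $L$ be logit-consistent with $\mathcal E(L)=\Gamma(\kappa)$ for some $\kappa\ge1$, and suppose $m=3\beta\le\pi_-$. If $M'$ is finitely supported on $[0,1]$, has mean $\pi$, and satisfies $\kappa h(M')\le2m\log2$, then*

$$\varphi(0,0)\le\Phi\big(\tfrac12M_{0,0}+\tfrac12M'\big)\le\varphi(m,m).$$

*Moreover, $\varphi(0,0)<\varphi(m,m)$.*

Up to a logarithm, the entropy of $M_{p,q}$ is $\min(p,q)$. A polynomial of low degree cannot follow the level sets of this function.

**Proof [Proposition 10]** We may assume $\mathcal E(L)=\Gamma(\kappa)>0$. Put $m=3\beta$; in both cases below, $m\le\pi_-$. For $0<\delta\le x\le\pi_-/2$, let

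$$\mathcal C=\big([0,x]\times[0,\delta]\big)\cup\big([0,\delta]\times[0,x]\big).$$

For $(p,q)\in\mathcal C$ we have $M_{p,q}=\frac12M_{0,0}+\frac12M_{2p,2q}$, and

$$h(M_{2p,2q})=2p\log(1+q/p)+2q\log(1+p/q)\le2\delta\big(1+\log(1+x/\delta)\big).$$

By Lemma 12 and $\Gamma(\kappa)\le4/\kappa$, at least one of the following holds:

$$\mathcal E(L)\le\frac{6\delta}{m}\Big(1+\log\Big(1+\frac x\delta\Big)\Big),\tag{4}$$

$$\varphi(0,0)\le\varphi\le\varphi(m,m)\quad\text{on }\mathcal C.\tag{5}$$

We choose $x$ and $\delta$ so that (5) is impossible.

(a) Let $\tau=18K\beta/\pi_-$. If $\tau>1$, the claim holds by enlarging $C_\pi$. Otherwise take $x=\pi_-/(2K)$ and $\delta=3m^2/x=\tau m$.

Subtract $\inf_sL(s;y)$ from $L(\cdot;y)$, which affects neither properness nor the rule. Put

$$\tilde\varphi(p,q)=\sum\alpha_{ijkl}\,p^iq^j\pi^k(1-\pi)^l.$$

Since $(1-\frac1{2K})^K\ge\frac12$, we have $\tilde\varphi/2\le\varphi\le\tilde\varphi$ on $[0,x]^2$. For $i,j\ge1$, the arithmetic-geometric mean inequality gives

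$$x^i\delta^j+\delta^ix^j\ge2(3m^2)^{(i+j)/2}\ge6m^{i+j}.$$

By Lemma 11, it follows that $\varphi(x,\delta)+\varphi(\delta,x)\ge3\varphi(m,m)$. Since $\varphi(m,m)>0$, this contradicts (5). Hence $\mathcal E(L)\le6\tau(1+\log(1+3/\tau^2))$, which gives the claim.

(b) Take $x=\pi_-/2$ and $\delta=16K^4m^2/x$. If $\delta>x$, then $K^2\beta>\pi_-/24$, and the claim holds by enlarging $C_\pi$.

Otherwise suppose that (5) holds, and let $B=\varphi(m,m)-\varphi(0,0)>0$. Since $M_{p,0}=M_{0,q}=M_{0,0}$, we can write

$$\varphi(p,q)-\varphi(0,0)=\sum_{i,j\ge1}b_{ij}p^iq^j.$$

By V. Markov's inequality (Rivlin, 1990), a polynomial of degree at most $K$ that is bounded by one on $[0,x]$ has $i$th coefficient at most $(4K^2/x)^i/(2i)!$ in absolute value. Apply this in each variable on each rectangle of $\mathcal C$, and take the geometric mean of the two bounds. Since $\sqrt{x\delta}=4K^2m$,

$$|b_{ij}|\le\frac{B\,m^{-i-j}}{(2i)!\,(2j)!}.$$

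Evaluating at $(m,m)$ gives $B\le B(\cosh1-1)^2<B$, a contradiction. So (4) holds, with $\delta/m=96K^4\beta/\pi_-$ and $x/\delta\le\beta^{-2}$. ■

The conditional likelihood of Cox (1958) matches part (a) up to the logarithm.

**Proposition 13** *The convex proper loss*

$$L(s;y)=\log\sum_{y':\,|y'|=|y|}e^{\langle y',s\rangle}-\langle y,s\rangle$$

*satisfies $\mathcal E(L)\ge K\beta/(K\beta+6)$.*

### 5.2. Rules without a loss

Proposition 10 rests on the existence of a Bayes risk. A weighted pair rule need not have one, and can be much more efficient.

**Proposition 14** *Every weighted pair rule of length $K$ with bounded weight satisfies*

$$\mathcal E(\lambda)\le8\,(3\beta/\pi_-)^{1/(2K-2)}.$$

*Conversely, put $\ell=K^{-1}\log(1/\beta)$. For an absolute constant $C$, some such rule satisfies*

$$\mathcal E(\lambda)\ge\exp\big(-C\max(\ell,\sqrt\ell)\big).$$

By Lemma 6, the ideal weight is $\omega(V_1,V_2)$. It depends on the intercept, which score differences do not reveal. Our rule guesses the intercept from the rest of the list, and weights the lists so that accurate guesses dominate.

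### 5.3. Relation to existing work

Ma and Collins (2018) show that softmax noise-contrastive estimation approaches Fisher efficiency as the number of sampled negatives grows. Their guarantee concerns one ranking loss, with constants that depend on the problem. We know of no earlier lower bound on list length that holds for all proper ranking losses.

Lemma 7 extends to lists the classical relation between a proper loss and the curvature of its Bayes risk (Savage, 1971). The construction in Proposition 14 borrows the idea of geometrically spaced scales from the rational approximation of Newman (1964).

## 6. Comparing the approaches

Propositions 10, 13 and 14, with Lemma 3, immediately give the following.

**Theorem 15** *Fix $\pi$ and a target efficiency $e_0\in(0,1)$. As $\beta\to0$, the shortest list length at which $\mathcal E\ge e_0$ is attainable is*

1. *$\Theta(1/\beta)$ for proper losses, and also for convex logit-consistent losses;*
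2. *$\Omega\big((\beta\log(1/\beta))^{-1/4}\big)$ for arbitrary logit-consistent losses;*
3. *$\Theta(\log(1/\beta))$ for weighted pair rules with bounded weight.*

Thus, requiring that a ranking method minimise a logit-consistent loss makes the necessary lists exponentially longer.

### 6.1. Implications beyond the worst case

A polynomial cost already appears for two Gaussian classes, the setting in which Efron (1975) compared logistic regression with discriminant analysis.

**Proposition 16** *Let the classes be balanced Gaussians in $\mathbb R^d$, $d\ge2$, with identity covariance and means at distance $\gamma>0$. Take a weighted pair rule with $W$ and $\nabla W$ bounded and $G$ invertible. Then the limit law of $n$ times its AUC regret is that of logistic regression, multiplied by a factor of at least*

$$\frac{\exp(\gamma^2/(16K-8))}{C(1+\gamma)},$$

*where $C$ is an absolute constant.*

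Here the Bayes error is $e^{-(1+o(1))\gamma^2/8}$ as $\gamma\to\infty$. For pairwise logistic loss, the factor is therefore at least $\mathrm{err}^{-1/3+o(1)}$.

The Bayes error also limits the difference between the two logistic risks, with no asymptotics or assumption on the function class. Let $\mathrm{reg}_{\rm pair}(s)$ be the excess bipartite logistic risk of a scorer $s$, and let $\mathrm{reg}_{\rm pt}(s)=\inf_b\mathbb E\,\mathrm{KL}(\eta(X)\,\|\,\sigma(s(X)+b))$.

**Proposition 17** *For every $D$ with $0<\eta<1$ and every scorer $s$,*

$$\tfrac12\,\mathrm{err}(M)\,\mathrm{reg}_{\rm pt}(s)\le\pi(1-\pi)\,\mathrm{reg}_{\rm pair}(s)\le\mathrm{reg}_{\rm pt}(s).$$

The right inequality is known, in a sharper form (Mao et al., 2025), and the left one reverses it. Over any function class, a minimiser of either regret is consequently within a factor $2/\mathrm{err}(M)$ of optimal for the other.

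## 7. Conclusion

Risks with the same Bayes-optimal scorer can need very different sample sizes, and the overlap between the classes controls the difference. We found the exact minimax cost of pairwise losses, and the order of the list length needed to remove it, both for proper losses and for weighted pair rules.

The efficiency results are asymptotic in $n$ for fixed $K$. They do not cover losses such as pairwise hinge loss, whose Bayes-optimal scorer is not the log-odds. We have not determined whether the logarithm in Proposition 10(a) is necessary, or whether the bound in Theorem 15(2) is tight.

## Appendix A. Proofs

We abbreviate $f(X),f(X')$ to $f,f'$. With $\iota=\mathbb EI\ge\mathrm{err}(M)/2$, we have

$$\mathbb E[II'(f-f')^2]=2\iota\,\mathcal V(f).\tag{6}$$

**Proof [Lemma 3]** Take $K$ distinct instances with logits $v_1,\dots,v_K$ and positive masses $m_1,\dots,m_K$. At the true logits, the derivative of the risk in the $a$th score is a homogeneous polynomial in the masses. It vanishes on the open simplex, and hence identically. Its coefficient of $m_1\cdots m_K$ is $K!\,\mathbb E_v\partial_aL(v;Y)$, so $-\nabla L$ is a rule. If $L$ is convex, the stationary point $s=v$ minimises $\mathbb E_vL(s;Y)$. ■

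**Proof [Lemma 4]** Let $\psi=\sum_a\lambda_aX_a$ be the kernel in (3). At the true parameter it has mean zero given the instances. Therefore

$$\mathbb E[\psi\mid X_1,Y_1]=(Y_1-\eta(X_1))\,(TX)(X_1),$$

which has covariance $S$. By the central limit theorem for U-statistics (Hoeffding, 1948), $\sqrt n$ times the average of $\psi$ tends to $\mathcal N(0,K^2S)$.

Differentiating $\mathbb E_v\lambda_a(v;Y)=0$ in $v_1$ gives $\mathbb E_v\partial_1\lambda_a=-\sigma'(v_1)\,\mathbb E_v\Delta\lambda_a$. By symmetry, the Jacobian of $\mathbb E\psi$ in the parameter is $-KG$. Since $X$ is bounded and $\lambda$ is $C^1$, the empirical Jacobian converges uniformly near $\theta$. The inverse function theorem and a first-order expansion give the result (van der Vaart, 1998, Chapters 5 and 12). ■

**Proof [Lemma 5]** First let $u\ne u'$ be the logits of two atoms of $M$. Set $X=(V,\xi f(V))$, where $\xi$ is a uniform sign independent of $(V,Y)$, and $f\not\equiv0$ is supported on $\{u,u'\}$. This problem lies in $\mathcal P(\pi,\beta)$, with $\theta=(1,0)$.

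The operator $T$ maps the first coordinate to a function of $V$. It multiplies the second coordinate by $r_M(V)$, because the signs of the other examples average to zero. Thus $J$, $G$ and $S$ are diagonal.

Put $r=r_M(u)$ and $w=\Pr[V=u]\,\sigma'(u)f(u)^2$, and define $r',w'$ likewise. The numbers $w,w'\ge0$ can be chosen freely through $f$. If $r=0$, taking $w'=0$ makes $G$ singular. Hence $r>0$, and similarly $r'>0$. The second coordinate gives

$$\mathrm{eff}(\lambda,D)\le\frac{(wr+w'r')^2}{(w+w')(wr^2+w'r'^2)}.\tag{7}$$

With $w=1/r$ and $w'=1/r'$, the right side is $\Gamma(r/r')$. So $r\le\kappa r'$.

For arbitrary $u,u'$, apply this to $(1-\epsilon)M+\epsilon M'$, where $M'$ has mean $\pi$, compact support in $(0,1)$, and atoms at both logits. Then let $\epsilon\to0$.

To see the effect on AUC, let $M'$ also have a component with continuous positive density near these two logits. A scorer $(\theta_1,\theta_2)$ near $(1,0)$ misranks only the two atoms against nearby points of this component. Its AUC regret is $(C+o(1))\theta_2^2$ for some $C>0$. Hence the right side of (7) is also the ratio between the scales of the two methods' limiting AUC regrets. ■

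**Proof [Lemma 6]** The bracket in Definition 2 has mean zero given the logits. Thus only the first two positions contribute to $T$, and (2) gives $T=\frac2K\mathcal L$, where

$$(\mathcal Lf)(x)=\mathbb E\big[\bar W(v,V')\,c(v,V')\,(f(x)-f')\big],\qquad v=\sigma^{-1}(\eta(x)).$$

The formula for $r_M$ follows in the same way. The factor $2/K$ cancels in $\Sigma$, so we drop it.

For the inner product $\mathbb E[If_1f_2]$, the operator $\mathcal L$ is self-adjoint, annihilates constants, and has quadratic form $\mathcal D$. On the orthogonal complement of the constants its spectrum lies in $[a,\kappa a]$, so $\mathcal L^2\preceq(1+\kappa)a\mathcal L-\kappa a^2$ there. It follows that $G\succeq aJ$ and $S\preceq(1+\kappa)aG-\kappa a^2J$. With $B=aJ^{1/2}G^{-1}J^{1/2}$,

$$J^{1/2}\Sigma J^{1/2}\preceq(1+\kappa)B-\kappa B^2\preceq\frac{(1+\kappa)^2}{4\kappa}\,\mathrm{Id}.\qquad■$$

**Proof [Lemma 7]** For $\eta\in[0,1]^N$, let $\Psi_N(\eta)$ be the infimum of the risk when $X$ is uniform on $N$ points with these class-probabilities. That risk is a finite sum $\sum_ia_i(\eta)L_i(s)$, with $L_i\ge0$ and continuous $a_i\ge0$.

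As an infimum of continuous functions, $\Psi_N$ is upper semicontinuous. It is also lower semicontinuous: if $\eta^n\to\eta$, then eventually $a_i(\eta^n)\ge(1-\epsilon)a_i(\eta)$ for all $i$. On the open cube, logit-consistency and inclusion-exclusion give

$$K!\,g(\eta)=\sum_{\emptyset\ne A\subseteq\{1,\dots,K\}}(-1)^{K-|A|}\,|A|^K\,\Psi_{|A|}(\eta_A).$$

This provides the continuous extension.

Now let $M$ be supported in $(0,1)$. Put $R(\eta,u)=\mathbb EL(u,V_2,\dots,V_K;Y)$ with $Y_1\sim\mathrm{Ber}(\eta)$, which is affine in $\eta$. Add a new instance with mass $\epsilon$, class-probability $\eta$ and score $u$, and score all other instances by their logits. The part of the risk that depends on $u$ is $K\epsilon R(\eta,u)+O(\epsilon^2)$.

Logit-consistency therefore gives $g_M(\eta)=\min_uR(\eta,u)$, so $g_M$ is concave. Continuity extends this to laws on $[0,1]$. Finally, Lemma 3 gives $g_M'(\eta)=\mathbb E\,\Delta L(\sigma^{-1}(\eta),V_2,\dots,V_K;Y)$. Differentiating once more gives the stated formula. ■

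**Proof [Proposition 8]** *Logistic loss.* By Lemma 6, it suffices to show that $\beta\mathcal V\le\mathcal D\le\pi_+\mathcal V$ when $W\equiv1$.

The kernel $1/\omega=2\sum_{k\ge0}(2\eta-1)^k(2\eta'-1)^k$ is positive semidefinite. Hence

$$\mathcal D(f)=\mathbb E[I\,r_M(V)f^2]-\mathbb E[II'ff'/\omega]\le\mathbb E[I\,r_M(V)f^2].$$

As a function of $\eta$, $r_M=\mathbb E[I'/\omega]$ is convex, with endpoint values $1-\pi$ and $\pi$. So $r_M\le\pi_+$. Centring $f$ gives $\mathcal D\le\pi_+\mathcal V$.

For the other inequality, put $\mu=\min(\eta,1-\eta)$, $w=1-\mu$ and $b=\mathbb E\mu>\beta$. Since $I=\mu w$ and $\omega\le\min(w,w')$, we have $II'/\omega\ge\mu\mu'\max(w,w')$.

Let $\nu$ be the law of $X$ reweighted by $\mu/b$, and centre $f$ under $\nu$. The kernel $\min(w,w')$ is positive semidefinite, so

$$\mathbb E_\nu[\max(w,w')ff']=-\mathbb E_\nu[\min(w,w')ff']\le0.$$

Consequently,

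$$\mathcal D(f)\ge\frac{b^2}2\,\mathbb E_\nu[\max(w,w')(f-f')^2]\ge b^2\,\mathbb E_\nu[wf^2]=b\,\mathbb E[If^2]\ge\beta\,\mathcal V(f).$$

*Arbitrary losses.* Lemma 3 and shift invariance give $\sum_yt^{|y|}e^{\langle y,v\rangle}\lambda(v;y)=0$ for all $t>0$. Comparing powers of $t$ shows that $\lambda$ vanishes when the labels agree, and that

$$e^{v_1}\lambda(v;1,0)+e^{v_2}\lambda(v;0,1)=0.$$

Shift invariance of $L$ also gives $\lambda_1+\lambda_2=0$. With symmetry, these facts put $\lambda$ in the form of Definition 2, with an even weight $W(s_1-s_2)$. Lemma 7, applied to point masses, shows that $W\ge0$.

Suppose $\mathcal E(L)=\Gamma(\kappa)>0$. By exchanging the labels and negating scores, assume $\pi\ge1/2$. Fix $z\in(\beta,1-\pi)$ and $v_0=\log(\pi/z)$. Let $M_R$ have mean $\pi$ and atoms at the logits $v_0$ and $-R$. As $R\to\infty$, the mass at $v_0$ tends to $\pi+z$, and $\mathrm{err}(M_R)\to z$.

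Lemma 5 applies for large $R$, so $r_{M_R}$ is bounded. Since $c(\cdot,v_0)$ is bounded away from zero, $W$ is bounded. Also $c(u,-R)\to0$ for each $u$, so

$$r_{M_R}(v_0+t)\to r(t):=W(t)\big(\pi\sigma(t)+z\sigma(-t)\big),\qquad\sup r\le\kappa\inf r.$$

Since $W\not\equiv0$, this forces $\inf W>0$. Evenness gives $r(t)/r(-t)\to\pi/z$ as $t\to\infty$. Thus $\kappa\ge\pi/z$, and we let $z\downarrow\beta$. ■

**Proof [Corollary 9]** Necessity was shown in the preceding proof. For sufficiency, compare $\mathcal D$ with the form for $W\equiv1$ and use Lemma 6. The exponential loss $e^{-t/2}$ has the unbounded weight $W(t)=\cosh(t/2)$.

For the push, put $a=p/(p+1)$ and rescale scores so that the optimum is the logit. Its empirical minimiser is the slope obtained by minimising the pointwise loss

$$y\,\frac{e^{-(1-a)v}}{1-a}+(1-y)\,\frac{e^{av}}a$$

with a free intercept (Ertekin and Rudin, 2011), as one checks by minimising out the intercept. The estimating function is $(y-\sigma(v))\,r(v)\,(1,x)$, with $r(v)=e^{av}+e^{-(1-a)v}$. On the problems of Lemma 5, Equation 7 holds with this $r$. Since $r$ is unbounded, the infimum is zero. ■

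**Proof [Lemma 11]** Fix $N\ge1$ and $k,l\ge0$ with $N+k+l=K$. Let $F(t)$ be the value of $g$ when $N$ arguments equal $t/(1+t)$, $k$ equal one, and $l$ equal zero.

Let $s^R$ have $N$ coordinates equal to $0$, $k$ equal to $\log R$, and $l$ equal to $-\log R$. By shift invariance, the value of $g$ at the logits $s^R+\log t$ is

$$\frac{\sum_{j=0}^Kb_j(R)\,t^j}{(1+t)^N(t+1/R)^k(1+t/R)^l},\qquad b_j(R)=R^{-k}\sum_{|y|=j}e^{\langle y,s^R\rangle}L(s^R;y)\ge0.$$

By Lemma 7, this tends to $F(t)$ as $R\to\infty$. Taking $t=1$ shows that the $b_j(R)$ are bounded. Passing to a subsequence gives

$$F(t)=(1+t)^{-N}\sum_jb_jt^{j-k},\qquad b_j\ge0.$$

Since $F$ is bounded on $(0,\infty)$, only powers $0\le j-k\le N$ occur. So $(p+q)^NF(p/q)$ is a homogeneous polynomial with nonnegative coefficients. Expanding $\int g\,dM_{p,q}^K$ gives the first claim.

If $L$ is proper, then $g(\eta)$ is the infimum over $s$ of the expected loss under independent $\mathrm{Ber}(\eta_a)$ labels. The semicontinuity argument in Lemma 7 extends this identity to the closed cube. Under the stated normalisation, $g$ vanishes at every corner. This removes the terms with $N=0$. It also gives $F(0)=F(\infty)=0$, which removes the powers $j-k\in\{0,N\}$. ■

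**Proof [Lemma 12]** Let $g_M^\circ$ be $g_M$ minus the affine function agreeing with it at $0$ and $1$. By concavity, $g_M^\circ\ge0$. If $M_0$ and $M_1$ have the same mean, and $M_t=(1-t)M_0+tM_1$, then

$$\frac d{dt}\Phi(M_t)=K\int g^\circ_{M_t}\,d(M_1-M_0).\tag{8}$$

In particular, moving part of a law to $\{0,1\}$ while preserving its mean cannot increase $\Phi$. Hence

$$\varphi(0,0)\le\Phi\big(\tfrac12M_{0,0}+\tfrac12M'\big)\le\Phi\big(\tfrac12M_{m,m}+\tfrac12M'\big).\tag{9}$$

Next, whenever $M$ has mean $\pi$ and $\mathrm{err}(M)>\beta$, there is $a\ge0$ with

$$aH\le g_M^\circ\le\kappa aH.\tag{10}$$

For $M$ supported in $(0,1)$, take $a=\inf r_M$. Lemmas 5 and 7 show that $g_M^\circ-aH$ and $\kappa aH-g_M^\circ$ are concave, and both vanish at the endpoints. For general $M$, move each atom $\eta$ to $(1-\epsilon)\eta+\epsilon\pi$ and let $\epsilon\to0$. The constants $a$ stay bounded, as evaluation at $1/2$ shows, so (10) passes to the limit along a subsequence.

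Take $M_0=M_{m,m}$ and $M_1=M'$. For $t\le1/2$ we have $\mathrm{err}(M_t)\ge m/2>\beta$. Since $h(M_{m,m})=2m\log2$, Equations 8 and 10 give

$$\frac d{dt}\Phi(M_t)\le Ka_t\big(\kappa h(M')-2m\log2\big)\le0.$$

So the last term in (9) is at most $\varphi(m,m)$, which proves the first claim.

Suppose finally that $\varphi(m,m)=\varphi(0,0)$. Choose $M$ with two atoms in $(0,1)$, mean $\pi$, and $\mathrm{err}(M)>\beta$. Apply the first claim to $M'=(1-2t)M_{0,0}+2tM$ for small $t$. It shows that the polynomial $t\mapsto\Phi((1-t)M_{0,0}+tM)$ is constant near zero, and hence everywhere. But its derivative at $t=1$ is at least $Kh(M)\inf r_M$, which is positive by Lemma 5. This is a contradiction. ■

**Proof [Proposition 13]** The loss is the negative log-likelihood of $y$ given $|y|$, so it is proper. It is convex and shift invariant by inspection.

The information identity gives $\mathrm{Cov}(\psi)=KG$. Projecting $\psi$ onto the $K$ independent examples gives $KS\preceq\mathrm{Cov}(\psi)$. Hence $\Sigma\preceq G^{-1}$ whenever $G$ is invertible. It suffices to bound from below

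$$Kz^\top Gz=\mathbb E\,\mathrm{Var}\big(Z\,\big|\,|Y|,X_1,\dots,X_K\big),\qquad Z=\sum_aY_af_a,\quad f_a=\langle z,X_a\rangle.$$

Condition on the instances, and put $B=\sum_aI_a$. Subtracting a constant from all $f_a$ leaves the conditional variance unchanged, so assume $\sum_aI_af_a=0$. Let $U=\mathbb E[Z\mid|Y|]$. Let $d_a$ be its expected difference in label $a$, and $d_{ab}$ its expected second difference in labels $a,b$.

Since $U$ depends only on $|Y|$, we have $d_a-d_b=(\eta_b-\eta_a)d_{ab}$. Therefore

$$Q:=\min_t\sum_aI_a(d_a-t)^2=\frac1B\sum_{a<b}I_aI_b(d_a-d_b)^2\le\frac1B\sum_{a<b}I_aI_bd_{ab}^2.$$

Bessel's inequality, for the functions $Y_a-\eta_a$ and their pairwise products, gives

$$\mathrm{Var}\,U\ge\sum_aI_ad_a^2+\sum_{a<b}I_aI_bd_{ab}^2\ge(1+B)Q.$$

On the other hand, $\mathrm{Var}\,U=\mathrm{Cov}(Z,U)=\sum_aI_af_ad_a\le\sqrt{Q\,\mathrm{Var}\,Z}$. Thus $\mathrm{Var}\,U\le\mathrm{Var}\,Z/(1+B)$, and

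$$\mathbb E\,\mathrm{Var}(Z\mid|Y|)\ge\frac B{1+B}\mathrm{Var}\,Z=\frac1{1+B}\sum_{a<b}I_aI_b(f_a-f_b)^2.$$

Now average over the instances. Using $B\le\frac12+\sum_{l\ne a,b}I_l$, Jensen's inequality and (6), we obtain

$$G\succeq\frac{(K-1)\iota}{3/2+(K-2)\iota}\,J.$$

Since $(K-1)\iota\ge K\beta/4$, the factor is at least $K\beta/(K\beta+6)$. ■

**Proof [Proposition 14]** *Upper bound.* Assume $\mathcal E(\lambda)=\Gamma(\kappa)>0$ and $3\beta<\pi_-$, since otherwise there is nothing to prove. Define $\gamma>0$ by $e^{-\gamma^2/4}=3\beta/\pi_-$. Let

$$V\mid Y\sim\mathcal N\big(\sigma^{-1}(\pi)+(Y-\tfrac12)\gamma^2,\ \gamma^2\big),\qquad Y\sim\mathrm{Ber}(\pi).$$

Then $\Pr[Y=1\mid V]=\sigma(V)$. For the two class densities $P,Q$, Cauchy-Schwarz gives

$$\int\min(P,Q)\ge\frac12\Big(\int\sqrt{PQ}\Big)^2=\frac12e^{-\gamma^2/4}.$$

So the law $M$ of $\sigma(V)$ has $\mathrm{err}(M)>\beta$. Approximate $\sigma(V)$ by its conditional expectations on finite partitions. Since $W$ is bounded and continuous, Lemma 5 passes to the limit and gives $\sup r_M\le\kappa\inf r_M$.

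By (2) and shift invariance, $\sigma(-u)r_M(u)$ is proportional to

$$\mathbb E\big[(1-Y_2)\,\sigma(V_2-u)\,W(0,V_2-u,\dots,V_K-u;Y_3,\dots,Y_K)\big].$$

Condition on the labels, change variables to $V_a-u$, and expand the $K-1$ Gaussian densities. This gives

$$\sigma(-u)\,r_M(u)=e^{-(K-1)u^2/(2\gamma^2)}\int e^{uz}\,d\mu(z)\tag{11}$$

for a nonzero positive measure $\mu$. By Cauchy-Schwarz,

$$\kappa\ge\frac{\sqrt{r_M(u)\,r_M(-u)}}{r_M(0)}\ge\cosh(u/2)\,e^{-(K-1)u^2/(2\gamma^2)}.$$

At $u=\gamma^2/(2K-2)$, the right side is at least $\frac12e^{\gamma^2/(8K-8)}$. The claim follows from $\Gamma(\kappa)\le4/\kappa$.

*Construction.* For $K\le6$, take $W\equiv1$ and use Proposition 8. Otherwise put

$$N=\lfloor(K-3)/4\rfloor\ge K/10,\qquad t=10\log(1/\beta)/N,\qquad\rho=\min(1,\sqrt t).$$

Note that $N\ge1/\rho$. Use example 3 as an anchor, and let $\mathcal A=\{4,\dots,4N+3\}$ and $j=\sum_{a\in\mathcal A}y_a-2N$. Set $W=0$ if $|j|>N$, and otherwise

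$$W=\binom{4N}{2N+j}^{-1}e^{-tj^2/2}\;\omega(s_1-s_3+tj,\ s_2-s_3+tj)\prod_{a\in\mathcal A}\sigma\big((2y_a-1)(s_3-s_a)\big).$$

This weight is bounded and satisfies Definition 2.

Fix a problem in $\mathcal P(\pi,\beta)$. Put $A(v)=\mathbb E[(1-Y')\sigma(V'-v)]$ and $B(v)=\mathbb E[Y'\sigma(v-V')]$. By (2), $B=e^vA$ and $\beta\le A+B\le1$. Therefore

$$\beta^2\sigma'(v)\le A(v)B(v)\le e^{-|v|}.$$

Consider the measure on pairs $(v,j)$, with $|j|\le N$, given by

$$(A(v)B(v))^{2N}\,e^{jv-tj^2/2}\,\Pr[V\in dv].$$

Let $Z$ be its total mass, let $\tilde{\mathbb E}$ be expectation under its normalisation, and put $\zeta=tj-v$. Averaging $W$ over examples $3,\dots,K$ gives

$$\bar W(u,u')=Z\,\tilde{\mathbb E}\,\omega(u+\zeta,u'+\zeta).$$

By (1), $\bar W/\omega$ lies between $Z\,\tilde{\mathbb E}e^{-|\zeta|}$ and $Z\,\tilde{\mathbb E}e^{|\zeta|}$. Lemma 6, Equation 6 and Jensen's inequality now give

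$$\mathrm{eff}(\lambda,D)\ge\big(\tilde{\mathbb E}e^{|\zeta|}\big)^{-2}.\tag{12}$$

We bound $\tilde{\mathbb E}e^{|\zeta|/\rho}$ by considering two ranges of $v$.

If $v>tN$, then $|\zeta|/\rho\le N(v-tj)$, and so

$$(AB)^{2N}e^{jv-tj^2/2+|\zeta|/\rho}\le e^{-(N-j)v-tNj}\le e^{-tN^2}=\beta^{10N}.$$

The case $v<-tN$ is symmetric. The term $j=0$ and Jensen's inequality give $Z\ge(\beta^3/2)^{2N}\ge\beta^{8N}$. Hence the range $|v|>tN$ contributes at most $(2N+1)\beta^{2N}\le1$.

If $|v|\le tN$, the conditional probabilities of $j$ are proportional to $e^{-\zeta^2/(2t)}$. Put $\bar t=t/\rho^2=\max(t,1)$. At least $\lceil1/\rho\rceil$ admissible indices have $|\zeta|\le2t/\rho$, so

$$\sum_je^{-\zeta^2/(2t)}\ge e^{-2\bar t}/\rho.$$

Also $|\zeta|/\rho\le\zeta^2/(4t)+\bar t$. Comparing a sum with its integral gives

$$\sum_je^{-\zeta^2/(2t)+|\zeta|/\rho}\le e^{\bar t}\big(1+4/\sqrt t\big)\le5e^{\bar t}/\rho.$$

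Combining the two ranges gives $\tilde{\mathbb E}e^{|\zeta|/\rho}\le1+5e^{3\bar t}\le e^{5\bar t}$. By Jensen's inequality, $\tilde{\mathbb E}e^{|\zeta|}\le e^{5\max(t,\sqrt t)}$. Since $t\le100\ell$, the result follows from (12). ■

**Proof [Proposition 16]** Lemma 4 remains valid, because $\lambda$ and its derivative are bounded and $X$ has all moments. Translating $X$ does not change the estimator, so centre it.

Each coordinate orthogonal to $\theta$ is then a standard normal variable independent of $(V,Y)$, and $T$ multiplies it by $r_M(V)$. The asymptotic variance in every such direction is that of logistic regression times

$$\frac{\mathbb E_\nu r_M^2}{(\mathbb E_\nu r_M)^2},\qquad d\nu(u)\propto\sigma'(u)\Pr[V\in du]\propto\frac{e^{-u^2/(2\gamma^2)}}{\cosh(u/2)}\,du.$$

A scorer at angle $\alpha$ to $\theta$ has AUC $\Pr[\mathcal N(0,1)\le\gamma\cos\alpha/\sqrt2]$. Its regret is asymptotically proportional to $\alpha^2$, so the displayed ratio is the factor in question.

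Equation 11 holds for every $\gamma>0$. It shows that $r_M\,d\nu$ is a positive mixture of Gaussians with variance $\gamma^2/K$. Hence

$$\mathbb E_\nu[r_M(u)\cosh(tu)]\ge e^{t^2\gamma^2/(2K)}\,\mathbb E_\nu r_M.$$

For $t\ge1/4$, Cauchy-Schwarz gives

$$\frac{(\mathbb E_\nu r_M)^2}{\mathbb E_\nu r_M^2}\le e^{-t^2\gamma^2/K}\,\mathbb E_\nu\cosh^2(tu)\le C(1+\gamma)\exp\Big(-\frac{t^2\gamma^2}K+\frac{(2t-\frac12)^2\gamma^2}2\Big).$$

Here we used $\cosh^2(tu)/\cosh(u/2)\le2e^{(2t-1/2)|u|}$, and that $1/\cosh(u/2)$ has mean at least a constant times $1/(1+\gamma)$ under $\mathcal N(0,\gamma^2)$. Taking $t=K/(4K-2)$ makes the exponent $-\gamma^2/(16K-8)$. ■

**Proof [Proposition 17]** We have

$$\pi(1-\pi)\,\mathrm{reg}_{\rm pair}(s)=\tfrac12\,\mathbb E\big[\omega(V,V')\,\mathrm{KL}\big(\sigma(V-V')\,\|\,\sigma(s(X)-s(X'))\big)\big].$$

The integrand is the conditional divergence of the two labels given their sum, for the model $\sigma(s+b)$ with any $b$. The chain rule gives the right inequality.

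For the left, (1) and (2) give

$$\omega(v,v')\big[\sigma(u-v')-\sigma(v-v')\big]=c(u,v')\big[\sigma(u)-\sigma(v)\big].$$

Integrate in $u$ from $v$ to $s(x)+v'-s(x')$, and use $c(u,v')\ge\min(\eta',1-\eta')$. This shows that the integrand above is at least

$$\min(\eta',1-\eta')\;\mathrm{KL}\big(\eta\,\|\,\sigma(s(x)+v'-s(x'))\big).$$

For fixed $x'$, the quantity $v'-s(x')$ is an intercept. Averaging first over $x$ and then over $x'$ completes the proof. ■
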